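\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\BB}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
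\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Approximate controllability of parabolic PDEs on the torus by finitely many modes: a sharp condition on the nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\p_tu-\nu\Delta u+f(u)=h+\eta$ on a torus of any dimension~$d$. The control $\eta$ is confined to finitely many Fourier modes, which include the constants and whose wave vectors generate $\Z^d$. The function $f$ is smooth, with no restriction on its growth or sign. For a bounded source $h\in L^2_tH^{s-1}_x$, $s>d/2$, we prove that approximate controllability in $H^s$ fails if and only if $f$ has bounded oscillation on unit intervals and its primitive is a quadratic polynomial plus a function of the Zygmund class.
\end{abstract}

\tableofcontents

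\setcounter{section}{-1}
\section{Introduction}

This paper deals with the control system
\begin{equation}\label{eq}
\p_t u-\nu\Delta u+f(u)=h(t,x)+\eta(t,x),\qquad (t,x)\in(0,T)\times\T^d,
\end{equation}
where $d\ge1$, $\nu>0$, $T>0$, and $f:\R\to\R$ is an arbitrary $C^\infty$ function. Solutions may therefore blow up. We fix a real number $s>d/2$ and a source $h\in L^2(J_T,H^{s-1})$, where $J_T=[0,T]$. The values of the control $\eta$ lie in
$$
\HH(\II)=\operatorname{span}\{\cos\lag x,k\rag,\ \sin\lag x,k\rag:\ k\in\II\}.
$$
Throughout, $\II\subset\Z^d$ is finite, $\II=-\II$, and $0\in\II$. We call $\II$ a \emph{generator} if it generates the group $\Z^d$. Equation~\eqref{eq} is \emph{approximately controllable} by $\HH(\II)$-valued controls if, given $u_0,u_1\in H^s$ and $\e>0$, one can find $\eta\in L^2(J_T,\HH(\II))$ for which the solution issued from $u_0$ exists on $J_T$ and satisfies $\|u(T)-u_1\|_{H^s}<\e$.

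Our aim is to find all functions $f$ for which this property holds. Let $F(y)=\int_0^yf$. We denote by $\ZZ$ the set of smooth functions $f$ for which there are $\alpha\in\R$ and $C>0$ such that
\begin{align}
|f(y)-f(y')|&\le C &&\text{whenever } |y-y'|\le1,\label{Z1}\\
|F(y+r)-2F(y)+F(y-r)-\alpha r^2|&\le Cr&&\text{for all } y\in\R,\ r>0.\label{Z2}
\end{align}
Inequality \eqref{Z2} says that $F(y)-\alpha y^2/2$ is in the Zygmund class \cite{Zyg}.

\begin{mtheorem}
Let $\II$ be a generator, let $h\in L^2(J_T,H^{s-1})\cap L^\infty(J_T\times\T^d)$, and let $f\in C^\infty(\R)$. Then Eq.~\eqref{eq} is approximately controllable by $\HH(\II)$-valued controls if and only if $f\notin\ZZ$.
\end{mtheorem}

The criterion does not involve $d$, $\nu$, $s$, or $T$. It gives controllability whenever $f(y)/y$ is unbounded at infinity, for instance for $\pm e^y$, $\pm e^{y^2}$, and $\pm y\log(1+y^2)$. It also gives controllability for $y\sin y$, for $\sqrt{1+y^2}$, for $\operatorname{arsinh}y$, and for every smooth, integrable, unbounded function. In contrast, $\ZZ$ contains the sums of affine and bounded functions, as well as the Lipschitz functions of bounded mean oscillation, such as $\log(1+y^2)$. So growth alone does not decide the question.

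Section~\ref{S:2} contains further statements in which $h$ may be unbounded. For any $h\in L^2(J_T,H^{s-1})$, the condition $f\notin\ZZ$ remains necessary. It remains sufficient if $f$ satisfies \eqref{Z1}, or if
\begin{equation}\label{power}
f(y)=cy^p+o(|y|^p)\quad\text{as }|y|\to\infty,\qquad c\ne0,\quad p\in\{2,3,\dots\}.
\end{equation}
We do not settle the remaining cases with unbounded $h$.

Control of nonlinear PDEs by a few Fourier modes goes back to Agrachev and Sarychev \cite{AS05,AS06}, who treated the 2D Navier--Stokes and Euler systems, and to Shirikyan \cite{Shi} in 3D. The use of large controls for short times comes from Jurdjevic and Kupka \cite{JK}. Glatt-Holtz, Herzog, and Mattingly \cite{GHM} developed it in infinite dimension and applied it to a 1D reaction--diffusion equation with a polynomial of odd degree. The result closest to ours is that of Nersesyan~\cite{Ner}. He proved that \eqref{eq} is approximately controllable if $\II$ is a generator and $f=P+g$, where $P$ is a polynomial of degree $p\ge2$, the function $g$ is bounded with bounded derivatives, and either $g=0$ or $p>s$. This is contained in case~\eqref{power}, where no relation between $p$ and $s$ is needed. Recently, Buffe, Duca, and Parada~\cite{BDP} treated power nonlinearities on compact manifolds. In their Section~1.5 they ask which maps other than powers generate dense spaces, and how this can be used for controllability. The Main Theorem determines the controllable nonlinearities for the heat equation on the torus; we do not consider other manifolds.

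In these works, new directions of motion come from a homogeneous leading term of the nonlinearity. A general $f$ has no such term, so we argue differently. We describe three ways of controlling the equation, and the failure of each one imposes an inequality on~$f$.
\begin{itemize}
\item Large shifts $u\mapsto u+\zeta$, averaged over translations of the torus, may create new modes. If this process stops, then $f$ is almost affine at large scales (Proposition~\ref{P:A}).
\item A feedback may imitate any source term, provided that the convex hull of $\{\eta-f(v+\zeta):\eta,\zeta\in\HH(\II)\}$ is dense for all regular states $v$. Otherwise one of these sets lies in a half-space (Proposition~\ref{P:B}).
\item A tall and narrow peak of $f$ acts on the solution as a moving obstacle, with which one can carve any profile. If this is impossible, then $f$ is bounded in terms of its primitive (Proposition~\ref{P:C}).
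\end{itemize}
Two rescaling arguments then show that the three inequalities force $f\in\ZZ$. Conversely, if $f\in\ZZ$, then the uncontrolled modes of $f(\zeta)$ are bounded in a negative-order norm, uniformly in $\zeta\in\HH(\II)$. This gives an estimate that no control can violate.

Several tools are borrowed. Lemma~\ref{L:relax} is a form of the extension and convexification principles of \cite{AS05,AS06,Shi}, and the passage from small to prescribed times follows \cite{GHM,Ner}. The selection of points for the first rescaling is of the kind used in \cite{PQS}, and the Fourier argument after the second one is adapted from the theory of ridge functions \cite{Hor}. Section~\ref{S:4} uses half-relaxed limits \cite{BP} and perturbed test functions \cite{Ev}. Cesaroni, Dirr, and Novaga \cite{CDN} showed, in a periodic setting, that a rapidly oscillating reaction term acts differently where $\nabla u=0$. Lemma~\ref{L:limit} deals with the same effect for terms that are neither periodic nor uniformly bounded.

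Section~\ref{S:1} collects the preliminaries. Section~\ref{S:2} states the three propositions and derives the sufficiency of $f\notin\ZZ$ from them. They are proved in Sections~\ref{S:3} and~\ref{S:4}. Necessity is proved in Section~\ref{S:5}.

\subsection*{Notation}

\noindent $\T^d=\R^d/2\pi\Z^d$ carries the Lebesgue measure of total mass one, and $|x|$ is the distance from $x$ to $0$. The spaces $L^q$, $H^s$, $W^{2,q}$ are taken over $\T^d$.

\smallskip\noindent $X=C(\T^d)$, and $\|\cdot\|$ is the supremum norm, on $\T^d$ or on $\R$.

\smallskip\noindent $S(t)=e^{\nu t\Delta}$, $\HH=\HH(\II)$, and $a^+=\max(a,0)$.

\smallskip\noindent For a convolution kernel $\rho$ on $\R$, we write $\rho_r(y)=r^{-1}\rho(y/r)$.

\smallskip\noindent For a function $g$ on an interval $I$,
$$\omega(g;I)=1+\sup\{|g(y)-g(y')|:\ y,y'\in I,\ |y-y'|\le1\}.$$

\noindent The constant $C$ may change from line to line.

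\section{Local well-posedness and attainability}\label{S:1}

Extend $h$ by zero for $t>T$ and put $z(t_0,t)=\int_{t_0}^tS(t-\tau)h(\tau)\dd\tau$. This is a continuous function of $(t_0,t)$, $0\le t_0\le t$, with values in $H^s\subset X$. A solution of
\begin{equation}\label{field}
\p_tu-\nu\Delta u=h+\Phi(t,u),\qquad u(t_0)=v\in X,
\end{equation}
is a continuous $X$-valued function such that
\begin{equation}\label{duh}
u(t)=S(t-t_0)v+z(t_0,t)+\int_{t_0}^tS(t-\tau)\Phi(\tau,u(\tau))\dd\tau.
\end{equation}
All the fields $\Phi$ below are Lipschitz in $u$ on bounded subsets of $X$. Hence there is a unique maximal solution, and it can be continued while it stays bounded. Solutions of \eqref{eq} with $\eta=0$ will be called \emph{free}.

\begin{proposition}\label{P:wp}
Let $u$ solve \eqref{eq} on $[t_0,t_1]$, with $t_1>t_0$, $u(t_0)=v\in X$, and $\eta\in L^2([t_0,t_1],\HH)$.
\begin{enumerate}
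\item[(i)] For $(t_0',v')$ near $(t_0,v)$ in $\R_+\times X$, the solution issued from $(t'_0,v')$, with the control shifted in time by $t_0'-t_0$, exists for a time $t_1-t_0$. Its final value in $X$ depends continuously on $(t_0',v')$.
\item[(ii)] If $v\in H^s$, then $u\in C([t_0,t_1],H^s)\cap L^2([t_0,t_1],H^{s+1})$.
\item[(iii)] For free solutions, the map $v\mapsto u(t_1)$ is continuous from $X$ to $H^s$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{duh}, the continuity of $z$, and Gronwall's lemma. For the rest we use the composition estimate \cite[Section~2.8]{BCD}
$$\|f(u)\|_{H^\sigma}\le C(1+\|u\|_{H^\sigma}),\qquad\sigma\ge0,$$
where $C$ depends only on $f$, $\sigma$, and a bound for $\|u\|$. Applied to $f'$, it shows that $f$ is Lipschitz on bounded subsets of the algebra $H^s$, so \eqref{eq} is locally well posed in $H^s$. Applied to $f$, it shows that the $H^s$ norm cannot blow up while $\|u\|$ is bounded. This gives (ii).

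If a free solution is bounded in $H^\sigma$ on $[t',t_1]$, with $0\le\sigma\le s$, then $u-z(t_0,\cdot)$ is bounded in $H^{\sigma+1}$ on $[t'',t_1]$ for each $t''>t'$. Iterating from $\sigma=0$, we bound $u(t_1)-z(t_0,t_1)$ in $H^{s+1}$, locally uniformly in $v\in X$. Now (iii) follows from (i) by interpolation.
\end{proof}

We record another consequence of \eqref{duh}. Let $v,\xi\in X$, and let $\Phi_\de$ be fields such that $\Phi_\de(u)-\de^{-1}\xi$ is bounded in $X$, uniformly in $\de>0$ and $\|u\|\le\|v\|+\|\xi\|+1$. For small $\de$, the solution $u_\de$ of \eqref{field} stays in this ball on $[t_0,t_0+\de]$, and
\begin{equation}\label{short}
u_\de(t_0+\de)\to v+\xi\quad\text{in $X$ as }\de\to0.
\end{equation}

\begin{definition}
We write $(t_0,v)\reach(t_1,w)$ if $(t_1,w)$ is in the closure in $\R_+\times X$ of the set of points $(t,u(t))$, where $t\ge t_0$ and $u$ solves \eqref{eq} with $u(t_0)=v$ and some square-integrable $\HH$-valued control. We set
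\begin{align*}
E&=\{\xi\in X:\ (t,v)\reach(t,v+\lambda\xi)\text{ for all }t\ge0,\ v\in X,\ \lambda\in\R\},\\
\KK&=\{k\in\Z^d:\ \cos\lag x,k\rag,\ \sin\lag x,k\rag\in E\}.
\end{align*}
\end{definition}

By Proposition~\ref{P:wp}(i), the relation $\reach$ is transitive. Hence $E$ is a closed subspace of $X$. By \eqref{short}, it contains $\HH$.

\begin{lemma}\label{L:basic}
{\rm(i)} Let $(t,v)\reach(t_n,w_n)$, where $t_n\to t$ and $w_n$ is bounded in $X$ and converges weakly in $L^2$ to $w\in X$. Then $(t,v)\reach(t,w)$.

{\rm(ii)} If $E=X$, then Eq.~\eqref{eq} is approximately controllable.
\end{lemma}

\begin{proof}
(i) After a small time $\de$, the free solution issued from $(t_n,w_n)$ equals $S(\de)w_n+z(t_n,t_n+\de)+O(\de)$, uniformly in $n$. Moreover, $S(\de)w_n\to S(\de)w$ in~$X$. Let $n\to\infty$ and then $\de\to0$.

(ii) Fix $u_0,u_1\in H^s$ and $\e>0$. If $T_1\in(0,T)$ is close to $T$, the free solution issued from $(T_1,u_1)$ satisfies $\|u(T)-u_1\|_{H^s}<\e/2$. By Proposition~\ref{P:wp}, it is thus enough to achieve $\|u(T_1)-u_1\|<2r$ for a given $r>0$. By \eqref{duh}, there is $\tau>0$ such that a free solution which is $r$-close to $u_1$ in $X$ at some time in $J_T$ stays $2r$-close for a further time $\tau$. Since $E=X$, we can come $r$-close to $u_1$ before time $T_1$. We then use the zero control for a time $\tau$. If $T_1$ has not been reached, we return $r$-close to $u_1$ before $T_1$ and repeat. This stops after at most $T/\tau+1$ rounds.
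\end{proof}

A field will be called \emph{admissible} if it has the form
$$
\Phi(t,u)=\eta(t)-\int_Y f\bigl(u+\zeta(t,y)\bigr)\,\varpi(\mathrm dy),
$$
where $\varpi$ is a probability measure on a compact metric space $Y$, and $\eta,\zeta$ are continuous maps into $\HH(\JJ)$ for some finite set $\JJ\subset\KK$.

\begin{lemma}\label{L:relax}
If $u$ solves \eqref{field} on $[t_0,t_1]$ with an admissible field, then $(t_0,v)\reach(t_1,u(t_1))$.
\end{lemma}

\begin{proof}
Riemann sums approximate $\Phi$ uniformly on bounded sets, so we may assume that $\Phi(t,u)=\eta(t)-\sum_i\lambda_if(u+\zeta_i(t))$, a finite convex combination. Let $\zeta\in\HH(\JJ)\subset E$. By adding $\zeta$, moving freely, and subtracting $\zeta$, we realise, in the sense of $\reach$, the flow of \eqref{field} with the field $\nu\Delta\zeta-f(u+\zeta)$.

Starting at time $t$, follow these flows successively, with $\zeta=\zeta_i(t)$ for a time $\lambda_i\de$. Then add $\de(\eta(t)-\nu\sum_i\lambda_i\Delta\zeta_i(t))\in E$. This defines a map $\Sigma_{t,\de}$ with $(t,w)\reach(t+\de,\Sigma_{t,\de}w)$. For small $\de$, it is $(1+C\de)$-Lipschitz on the unit ball centred at $u(t)$. By \eqref{duh} and the compactness of the trajectory, both $\Sigma_{t,\de}u(t)$ and $u(t+\de)$ equal
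$$S(\de)u(t)+z(t,t+\de)+\de\,\Phi(t,u(t))+o(\de),$$
uniformly in $t$. Hence $n$ steps of length $(t_1-t_0)/n$ take $v$ to $u(t_1)+o(1)$.
\end{proof}

\section{Main result}\label{S:2}

The Main Theorem follows from the next two statements. In both, $f$ is smooth and $h\in L^2(J_T,H^{s-1})$.

\begin{theorem}\label{T:yes}
Let $\II$ be a generator and $f\notin\ZZ$. Suppose that {\rm a)} $h$ is bounded, or {\rm b)} $f$ satisfies \eqref{Z1}, or {\rm c)} $f$ satisfies \eqref{power}. Then Eq.~\eqref{eq} is approximately controllable by $\HH$-valued controls.
\end{theorem}

\begin{theorem}\label{T:no}
Let $f\in\ZZ$ and $u_0\in H^s$, and let $\Pi$ be the orthogonal projection in $L^2$ onto $\HH^\perp$. There is $C$, independent of $\eta\in L^2(J_T,\HH)$, such that $\|\Pi u(T)\|_{L^1}\le C$ for every solution of \eqref{eq} on $J_T$ with $u(0)=u_0$. In particular, \eqref{eq} is not approximately controllable, whatever the finite set $\II$.
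\end{theorem}

Theorem~\ref{T:no} is proved in Section~\ref{S:5}. Theorem~\ref{T:yes} rests on three propositions, \emph{in all of which we assume that $\II$ is a generator and that $E\ne X$}.

\begin{proposition}\label{P:A}
There are constants $C$, $r_0\ge1$ and a smooth even probability density $\rho$ supported in $[-1,1]$ with the following property. If $g=f*\varpi$ for a compactly supported probability measure $\varpi$ on $\R$, then
\begin{equation}\label{A}
r^2|(g''*\rho_r)(a)|\le C\,\omega(g;[a-2r,a+2r]),\qquad a\in\R,\ r\ge r_0.
\end{equation}
\end{proposition}

\begin{proposition}\label{P:B}
Let $h$ be bounded and $q=d+2$. There are $v\in W^{2,q}$, a non-zero function $\mu\in L^1$ with zero mean, and $C>0$ such that
\begin{equation}\label{B}
\int_{\T^d}\mu\, f(v+\zeta)\dd x\le C\qquad\text{for all }\zeta\in\HH.
\end{equation}
\end{proposition}

\begin{proposition}\label{P:C}
Let $h$ be bounded. There are $L,C>0$ such that, for all $a,c\in\R$,
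\begin{align}
f(a)-c&\le C\Bigl(1+\max_{a-L\le y\le a}\Bigl|\int_a^y(f-c)\Bigr|\Bigr),\label{C1}\\
c-f(a)&\le C\Bigl(1+\max_{a\le y\le a+L}\Bigl|\int_a^y(f-c)\Bigr|\Bigr).\label{C2}
\end{align}
\end{proposition}

We shall use three simple facts. First, the substitution $u\mapsto-u$ replaces $f(y)$ and $h$ by $-f(-y)$ and $-h$, and leaves $E$ unchanged. We refer to it as \emph{reflection}. Second, when $\II$ is a generator, the function
$$\theta(x)=\sum_{k\in\II}(1-\cos\lag x,k\rag)$$
vanishes only at $0$, where its Hessian is positive definite. So $\theta(x)$ is comparable to $|x|^2$ on $\T^d$. All its translates belong to $\HH$. Third, a generator contains linearly independent vectors $k_1,\dots,k_d$, which we fix. If $v$ is differentiable at $y\in\T^d$, exactly one linear combination of $1$ and the functions $\sin\lag x-y,k_i\rag$ has the same value and gradient at $y$ as $v$. We denote it by $\ell_yv\in\HH$.

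\begin{proof}[Proof of Theorem~\ref{T:yes}]
By Lemma~\ref{L:basic}(ii), it suffices to derive a contradiction from $E\ne X$. In case c), take $g=f$ and $a=r\to\infty$ in \eqref{A}. The right-hand side is $o(r^p)$, whereas
$$
r^2(f''*\rho_r)(r)=\int f(r+ry)\rho''(y)\dd y=cp(p-1)r^p\int(1+y)^{p-2}\rho(y)\dd y+o(r^p).
$$
This is impossible. In cases a) and b) we show that $f\in\ZZ$. Steps 2 and 3 prove \eqref{Z1} in case a), and are omitted in case b).

\medskip
{\it Step 1. Slopes at large scales.} Put $\kappa=\rho*\rho$ and $\Lambda=\kappa*\kappa$. We claim that, for $g$ as in Proposition~\ref{P:A},
\begin{equation}\label{slope}
\osc_{|a|\le R-6r}(g'*\kappa_r)(a)\le Cr^{-1}\omega(g;[-R,R]),\qquad r\ge r_0,\ R\ge6r.
\end{equation}
Fix $R$, write $\omega=\omega(g;[-R,R])$ and $D_r=g'*\kappa_r$, and let $\mathcal O(r)$ be the left-hand side. We have $\rho-\rho_2=\varsigma'$ for a smooth function $\varsigma$ supported in $[-2,2]$. Therefore
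$$
D_r'=(g''*\rho_r)*\rho_r,\qquad D_r-D_{2r}=r\,g''*(\rho_r+\rho_{2r})*\varsigma_r.
$$
By \eqref{A}, $|D_r'(a)|\le C\omega/r^2$ and $|D_r(a)-D_{2r}(a)|\le C\omega/r$ for $|a|\le R-6r$. Consequently $\mathcal O(r)\le C\omega/r$ if $R<12r$, and $\mathcal O(r)\le \mathcal O(2r)+C\omega/r$ otherwise. Summing a geometric series gives \eqref{slope}.

\medskip
{\it Step 2. The growth of $f$ is subexponential.} We show that $\log(1+|F(y)|)=o(y)$ as $y\to+\infty$. The analogous bound at $-\infty$ follows by reflection, and then \eqref{C1} and \eqref{C2} with $c=0$ give $\log(1+|f(y)|)=o(|y|)$.

We may assume that $F\not\equiv0$ on $\R_+$. Let $N=d+2$ and
$$P(R)=\max_{0\le y\le R}|F(y)|(R-y)^N.$$
For large $R$ we have $P(R)\ge C^{-1}R^N$, and the maximum is attained at a point $R-r(R)$ with $r(R)>0$. If $r(R)\to\infty$, then $P(R-1)\ge(1-1/r(R))^NP(R)$ gives $\log P(R)=o(R)$. This is enough, since $|F(R)|\le P(R+1)$.

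Suppose instead that $r_n=r(R_n)$ is bounded for some $R_n\to\infty$. Set
$$M_n=|F(R_n-r_n)|\ge C^{-1}(R_n/r_n)^N,\qquad G_n(t)=M_n^{-1}F(R_n+r_nt).$$
Then $|G_n(-1)|=1$, and $|G_n(t)|\le|t|^{-N}$ for $-R_n/r_n\le t<0$. Along a subsequence, $G_n(-1)$ is constant and $G_n$ converges weakly-$*$ in $L^\infty_{\rm loc}(-\infty,0)$ to a function $G$ with $|G(t)|\le|t|^{-N}$. By \eqref{C1} with $c=0$, we have $G_n'\le C$ on $[-2,-1/2]$. So either $G_n\ge1/2$ on a fixed interval to the left of $-1$, or $G_n\le-1/2$ on a fixed interval to its right. Hence $G\ne0$.

Take $v$ and $\mu$ from Proposition~\ref{P:B}. Functions in $W^{1,q}$, $q>d$, are differentiable almost everywhere \cite[Section~6.2]{EG}, and this applies to $\nabla v$. Thus almost every $x_0$ is a Lebesgue point of $\mu$ such that $|v-\ell_{x_0}v|\le C(x_0)\,\theta(\cdot-x_0)$ on $\T^d$. Fix such a point and put
$$w_n=v-\ell_{x_0}v-b_n\theta(\cdot-x_0)\in v+\HH,$$
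where $b_n\to\infty$ so slowly that $b_n+\|w_n\|+\|F(w_n)\|\le R_n/2$ for large $n$. By \eqref{B}, the derivative of $a\mapsto\int\mu F(w_n+a)\dd x$ is at most $C$. So this function is at most $CR_n$ on $[0,R_n]$. Take $a=R_n+r_n\tau$ and average in $\tau$ against a probability density $\varpi\in C_c^\infty(-\infty,0)$. For large $n$ we obtain
\begin{equation}\label{conc}
\int_{\T^d}\mu\,H_n(w_n/r_n)\dd x\le \frac{CR_n}{M_n},\qquad H_n(t)=\int G_n(t+\tau)\varpi(\tau)\dd\tau.
\end{equation}
Here $|H_n(t)|\le C(1+|t|)^{-N}$ for $-R_n/(2r_n)\le t\le0$. Also $H_n\to H$ locally uniformly on $(-\infty,0]$, where $H$ is defined in the same way from $G$.

Let $\e_n=(r_n/b_n)^{1/2}\to0$. For $\e_nx\in[-\pi,\pi]^d$,
$$w_n(x_0+\e_nx)/r_n=-\bigl(1+O(b_n^{-1})\bigr)\,\e_n^{-2}\theta(\e_nx).$$
This is at most $-C^{-1}|x|^2$ and tends to $-Q(x)$, where $Q(x)=\frac12\sum_{k\in\II}\lag x,k\rag^2$. Multiply \eqref{conc} by $\e_n^{-d}$. The right-hand side is at most $CR_n(r_n/R_n)^{N-d/2}$, which tends to zero. On the left, the rescaled kernels have the integrable, radially decreasing majorant $C(1+|x|^2)^{-N}$. Since $x_0$ is a Lebesgue point, we get
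$$\mu(x_0)\int_{\R^d}H(-Q(x))\dd x\le0.$$
The function $\mu$ takes each sign on a set of positive measure, so the integral is zero. Equivalently, $\int_0^\infty H(-t)t^{d/2-1}\dd t=0$. As $\varpi$ is arbitrary,
$$\int_0^\infty G(\tau-t)\,t^{d/2-1}\dd t=0\quad\text{for almost all }\tau<0.$$
A second convolution with $t^{d/2-1}$ on $\R_+$ gives $\int_0^\infty G(\tau-t)t^{d-1}\dd t=0$. All integrals converge absolutely, because $N>d$. Differentiating $d$ times, we find $G=0$, a contradiction.

\medskip
{\it Step 3. Proof of \eqref{Z1}.} Suppose that $\Omega(R)=\omega(f;[-R,R])\to\infty$. By Step~2, for each $n$ there is $R_n\ge n$ with $\Omega(R_n+n)\le2\Omega_n$, where $\Omega_n=\Omega(R_n)$. Choose $a_n\in[-R_n,R_n]$ with $\osc_{[a_n,a_n+1]}f\ge\Omega_n-1$, and set
$$g_n(y)=\Omega_n^{-1}\bigl(f(a_n+y)-f(a_n)\bigr).$$
Then $|g_n(y)-g_n(y')|\le2(1+|y-y'|)$ on $[-n,n]$. Along a subsequence, $g_n$ converges weakly-$*$ in $L^\infty_{\rm loc}(\R)$ to a function $g_\infty$.

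If $g_\infty$ were a constant $c_0$, then $\int_0^y(g_n-c_0)$ would tend to zero locally uniformly. Inequalities \eqref{C1} and \eqref{C2} with $c=f(a_n)+c_0\Omega_n$ would give $g_n\to c_0$ uniformly on $[0,1]$, contrary to the choice of $a_n$. So there is a probability density $\varpi\in C_c^\infty(\R)$ for which $g=g_\infty*\varpi$ is not constant. The function $g$ is smooth and Lipschitz, and $g_n*\varpi\to g$ locally uniformly.

Fix $r\ge r_0$ and let $n$ be large. Applying \eqref{slope} to $f$ and then to $f*\kappa_r$, we find
\begin{align*}
|(f'*\kappa_r)(a)|&\le C_r+C\Omega_n/r&&\text{for }|a|\le R_n+n-6r,\\
|(f'*\Lambda_r)(a)|&\le C_r+C\Omega_n/r^2&&\text{for }|a|\le R_n+n-12r,
\end{align*}
where $C_r$ is independent of $n$, and $C$ is independent of $n$ and $r$. In the limit,
\begin{equation}\label{flat}
\|g'*\Lambda_r\|\le Cr^{-2},\qquad r\ge r_0.
\end{equation}
Thus the non-constant function $g$ is not affine. Being Lipschitz, it is not a polynomial. So the support of its Fourier transform contains a point $\tau\ne0$.

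Let $\zeta\in\HH$. Since $\mu$ has zero mean and $\HH$ contains the constants, \eqref{B} gives in the limit
$$J(a):=\int_{\T^d}\mu\,g(v+\zeta+a)\dd x\le0,\qquad a\in\R.$$
By \eqref{flat} and the zero mean of $\mu$,
$$\int J(a)\Lambda(a/r)\dd a=r\int_{\T^d}\mu\,(g*\Lambda_r)(v+\zeta)\dd x=O(1/r).$$
As $\Lambda\ge0$ and $\Lambda(0)=\int\kappa^2>0$, Fatou's lemma shows that $J\equiv0$. Now $J$ is the convolution of $g$ with a compactly supported measure, namely the image of $\mu\dd x$ under $-(v+\zeta)$. The Fourier transform of that measure must vanish at $\tau$, that is,
$$\int_{\T^d}\mu\,e^{i\tau v}e^{i\tau\zeta}\dd x=0\qquad\text{for all }\zeta\in\HH.$$
The functions $e^{i\tau\zeta}$ span a self-adjoint unital algebra which separates the points of $\T^d$. By the Stone--Weierstrass theorem, $\mu=0$. This contradiction proves \eqref{Z1}.

\medskip
{\it Step 4. Proof of \eqref{Z2}.} Let $r\ge r_0$. By \eqref{Z1} and \eqref{slope} with $R\to\infty$, the closure of the range of $f'*\kappa_r$ is an interval $I_r$ of length at most $C/r$. Any two intervals $I_r$, $I_{r'}$ meet, since both contain the values of $f'*\kappa_r*\kappa_{r'}$. Hence they all contain some point $\alpha$. The function $F_0(y)=F(y)-\alpha y^2/2$ then satisfies $\|F_0''*\kappa_r\|\le C/r$.

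The kernel $\kappa-\kappa_2$ is even and has zero integral, so it equals $\phi''$ for some $\phi\in C_c^\infty(\R)$. Therefore
$$\|F_0*\Lambda_r-F_0*\Lambda_{2r}\|=r^2\|F_0''*(\kappa_r+\kappa_{2r})*\phi_r\|\le Cr.$$
By \eqref{Z1}, the second differences of $F_0$ with step $r>0$ are at most $Cr(1+r)$ in absolute value. This proves \eqref{Z2} for $r\le r_0$. As $\Lambda$ is even, it also gives $\|F_0-F_0*\Lambda_r\|\le C$ for $r_0\le r\le2r_0$. Summing over dyadic scales, we get $\|F_0-F_0*\Lambda_r\|\le Cr$ for all $r\ge r_0$. Together with $\|(F_0*\Lambda_r)''\|\le C/r$, this proves \eqref{Z2} for $r\ge r_0$.
\end{proof}

Without a source, the assumption on $\II$ is necessary too. For polynomials this was shown in \cite{Ner}.

\begin{corollary}
Let $h=0$ and $f\in C^\infty(\R)$. Equation \eqref{eq} is approximately controllable by $\HH(\II)$-valued controls if and only if $\II$ is a generator and $f\notin\ZZ$.
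\end{corollary}

\begin{proof}
If $\II$ is not a generator, there is $x_1\ne0$ in $\T^d$ with $\lag x_1,k\rag\in2\pi\Z$ for all $k\in\II$. By uniqueness, every solution issued from $0$ is invariant under translation by $x_1$, so controllability fails. The rest is the Main Theorem.
\end{proof}

\section{Proofs of Propositions~\ref{P:A} and~\ref{P:B}}\label{S:3}

\begin{proof}[Proof of Proposition~\ref{P:A}]
Since $E$ is closed and $E\ne X$, we have $\KK\ne\Z^d$. The set $\KK$ is symmetric and contains a generator, so there are $k,l\in\KK$ with $m=k+l\notin\KK$. In particular, $m\neq0$. For $\zeta$ in $V=\HH(\{0,\pm k,\pm l\})$, put
$$c(g,\zeta)=\int_{\T^d}g(\zeta(x))e^{-i\lag x,m\rag}\dd x.$$

{\it Step 1. A bound for $c(g,\zeta)$.} We claim that there are $r_0\ge1$ and $C$ such that, for all $g=f*\varpi$ and $\zeta\in V$,
\begin{equation}\label{coef}
|c(g,\zeta)|\le C\,\omega(g;[\min\zeta-r_0,\max\zeta+r_0]).
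\end{equation}
Suppose not. Fix $t\ge0$, $v\in X$, a function $\xi=\lambda\cos(\lag x,m\rag+\beta)$ with $\lambda>0$, and an integer $L\ge\|v\|+\lambda+1$. For each $\de>0$ there are $g$ and $\zeta$ such that
$$\vartheta:=\frac{\lambda}{\de|c(g,\zeta)|}\le\frac1{\omega(g;[\min\zeta-L,\max\zeta+L])}\le1.$$
Let $\bar g$ be the mean of $g(\zeta)$, and let $\chi(x')=1+\cos(\lag x',m\rag+\beta')$, a probability density on $\T^d$. Then
$$\int_{\T^d} g(\zeta(x-x'))\chi(x')\dd x'=\bar g+\operatorname{Re}\bigl(c(g,\zeta)e^{i\lag x,m\rag+i\beta'}\bigr)=\bar g-\frac{\xi(x)}{\vartheta\de}$$
for a suitable $\beta'$. The field
$$\Phi_\de(u)(x)=\vartheta\bar g-(1-\vartheta)f(u(x))-\vartheta\int_{\T^d}g\bigl(u(x)+\zeta(x-x')\bigr)\chi(x')\dd x'$$
is admissible, and $\|\Phi_\de(u)-\de^{-1}\xi\|\le\max_{[-L,L]}|f|+L$ for $\|u\|\le L$. By Lemma~\ref{L:relax} and \eqref{short}, $(t,v)\reach(t,v+\xi)$. Hence $m\in\KK$, a contradiction.

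\medskip
{\it Step 2. Averaging over $\zeta$.} Let $\Psi$ be a smooth probability density on $V$ which depends only on the $L^2$ norm and is supported in $\{\|\xi\|\le1\}$. Translations of the torus preserve $\Psi$. So the law of $\xi(x)$ under $\Psi$ does not depend on $x$. It has a smooth even density $\rho$ supported in $[-1,1]$.

Let $D_k$ and $D_l$ be the derivatives on $V$ in the directions $e^{i\lag x,k\rag}$ and $e^{i\lag x,l\rag}$, defined by complex linearity. Integrating by parts twice and using $m=k+l$, we obtain
\begin{align*}
\int_V c(g,a+r\xi)\,D_kD_l\Psi(\xi)\dd\xi&=r^2\int_{\T^d}\int_Vg''(a+r\xi(x))\Psi(\xi)\dd\xi\dd x\\&=r^2(g''*\rho_r)(a).
\end{align*}
Now \eqref{A} follows from \eqref{coef}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:B}]
Consider the admissible fields $\Phi(u)=\eta-\sum_i\lambda_if(u+\zeta_i)$, where $\eta,\zeta_i\in\HH$ and the sum is a finite convex combination. Let $D(w)$ be the convex set of their values at $w$. If $D(w)$ is not dense in $L^q$ for some $w\in W^{2,q}$, the Hahn--Banach theorem gives a non-zero $\mu\in L^{q/(q-1)}$ which, as a functional, is bounded below on $D(w)$. Then $\mu\perp\HH$ and \eqref{B} holds with $v=w$. So we assume that $D(w)$ is dense in $L^q$ for every $w\in W^{2,q}$, and prove that $E=X$.

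We use maximal regularity for the heat equation and the parabolic Sobolev embedding \cite[Chapters II and IV]{LSU}. If $\p_te-\nu\Delta e=\beta$ on $[t_0,t_1]$, with $t_1-t_0\le1$ and $e(t_0)=0$, then, as $q>1+d/2$,
\begin{equation}\label{max}
\|e\|_{L^q([t_0,t_1],W^{2,q})}+\max_t\|e(t)\|\le C\|\beta\|_{L^q([t_0,t_1]\times\T^d)}.
\end{equation}
Fix $t_0\ge0$, $v,\xi\in X$, and $\de\in(0,1)$. Let $\bar u$ solve \eqref{field} on $[t_0,t_0+\de]$ with $\Phi=\de^{-1}\xi$. Since $h$ is bounded, $\bar u(t)\in W^{2,q}$ for almost every $t$. By \eqref{short}, it suffices to show that $(t_0,v)\reach(t_0+\de,\bar u(t_0+\de))$.

Let $K\ge1$. The closed ball $\BB_K$ of radius $K$ in $W^{2,q}$ is compact in $X$. Each $w\in\BB_K$ is the centre of a ball of $X$ on which one of our fields satisfies
\begin{equation}\label{good}
\|\Phi(u)-\de^{-1}\xi\|_{L^q}\le1/K.
\end{equation}
Cover $\BB_K$ by finitely many of the concentric balls of half the radius. By \eqref{duh}, there is $\tau>0$ such that, from any point of $\BB_K$ and any time in $[t_0,t_0+\de]$, some field yields a solution along which \eqref{good} holds for a time $\tau$.

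Define $u$ as follows, starting from $(t_0,v)$. If the current state is in $\BB_K$, use such a field for a time $\tau$. If not, move freely until $\BB_K$ is hit. Repeat, and stop at time $t_0+\de$ or as soon as $e=u-\bar u$ has norm $1$ in $X$. There are finitely many phases.

The function $\beta=\p_te-\nu\Delta e$ has $L^q$ norm at most $1/K$ in the controlled phases. In the free phases it equals $-f(u)-\de^{-1}\xi$, which is bounded independently of $K$. By \eqref{max}, $e$ is bounded in $L^q_tW^{2,q}$ independently of $K$. During the free phases,
$$\|\bar u(t)\|_{W^{2,q}}+\|e(t)\|_{W^{2,q}}>K,$$
so their total duration tends to zero as $K\to\infty$. Hence $\beta\to0$ in $L^q_{t,x}$, and $\max_t\|e(t)\|\to0$ by \eqref{max}. For large $K$, the process therefore runs up to $t_0+\de$, and its endpoint tends to $\bar u(t_0+\de)$. It remains to apply Lemma~\ref{L:relax} to each phase.
\end{proof}

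\section{Proof of Proposition~\ref{P:C}}\label{S:4}

We first study a singular limit. Let $g_n\in C_c^\infty(\R)$ have primitives $G_n$ with $\|G_n\|\to0$. No bound on $g_n$ itself is assumed. Let $w_0,\gamma\in X$, and let $w_n$ be continuous solutions on $[0,1]\times\T^d$ of
\begin{equation}\label{fast}
\LL_nw_n:=\p_\sigma w_n-\tfrac1n\bigl(\nu\Delta w_n-g_n(w_n)\bigr)=\gamma(x)+\beta_n,\qquad w_n(0)=w_0,
\end{equation}
where $\beta_n\to0$ in $L^\infty$. Each $g_n$ is Lipschitz, so the comparison principle holds for $\LL_n$. Let $w^*(\sigma,x)$ and $w_*(\sigma,x)$ be the upper and lower limits of $w_n(\sigma',x')$ as $n\to\infty$ and $(\sigma',x')\to(\sigma,x)$. Below, $\nabla$ and $D^2$ act in $x$, and extrema are relative to $[0,1]\times\T^d$.

\begin{lemma}\label{L:limit}
{\rm(i)} $w_0+\sigma\min(\gamma,0)\le w_*\le w^*\le w_0+\sigma\max(\gamma,0)$.

{\rm(ii)} Let $\varphi\in C^2$, and let $w^*-\varphi$ have a local maximum at a point with $\sigma>0$. Suppose that, at this point, $\nabla\varphi\ne0$ or $D^2\varphi$ has a negative eigenvalue. Then $\p_\sigma\varphi\le\gamma$ there.

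{\rm(iii)} Let $\varphi\in C^2$, and let $w_*-\varphi$ have a local minimum at a point with $\sigma>0$. Suppose that, at this point, $\nabla\varphi\ne0$ or $D^2\varphi$ has a positive eigenvalue. Then $\p_\sigma\varphi\ge\gamma$ there.
\end{lemma}

\begin{proof}
Passing to $-w_n$ and $-g_n(-y)$ exchanges the upper and lower limits. So we prove only the assertions on $w^*$.

\medskip
{\it Step 1. Proof of (i).} Let $U$ be the torus or a closed ball, let $\gamma_1\in\R$, and let $B_0$ be smooth on $U$. Let $B$ solve $\LL_nB=\gamma_1$ in $[0,1]\times U$, with $B=B_0$ on the parabolic boundary. Denote by $m$ the mean of $B(\sigma)-B_0$ over $U$. Multiplying the equation by $\p_\sigma B$, integrating, and using the Cauchy--Schwarz inequality, we get
$$\frac{m^2}\sigma\le\frac1{|U|}\int_0^\sigma\!\!\int_U(\p_\sigma B)^2\le\gamma_1m+\frac1n\Bigl(\frac\nu2\max_U|\nabla B_0|^2+2\|G_n\|\Bigr).$$
Hence
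\begin{equation}\label{mean}
m\le\sigma\gamma_1^++C(B_0)\,n^{-1/2}.
\end{equation}
Take first $U=\T^d$, $B_0=\|w_0\|$, and $\gamma_1=\|\gamma\|+1$. Then $B$ does not depend on~$x$, and comparison gives $w_n\le M$ for some constant $M$ and all large $n$.

Now fix $x_0$ and $\e>0$. Put $a=w_0(x_0)+\e$ and $\gamma_1=\gamma(x_0)+2\e$. Choose a small $r>0$ such that $w_0\le a$ and $\gamma\le\gamma_1-\e$ for $|x-x_0|\le3r$. On $U=\{|x|\le r\}$, take $B_0\ge a$ with mean at most $a+\e$ and with $B_0\ge M$ on $\p U$. Let $|x-x_0|\le r$ and $y\in U$. For large $n$, comparison of $w_n$ with the translate of $B$ by $x-y$ gives $w_n(\sigma,x)\le B(\sigma,y)$. Averaging over $y$ and using \eqref{mean}, we find $w^*(\sigma,x_0)\le a+\e+\sigma\gamma_1^+$. Let $\e\to0$.

\medskip
{\it Step 2. Proof of (ii) when $\nabla\varphi\ne0$.} Shift the coordinates so that the maximum is at $(0,0)$, and add a constant to $\varphi$ so that $\varphi(0,0)=w^*(0,0)=:y_0$. At this point, write $\nabla\varphi=\lambda e$ with $\lambda>0$, $|e|=1$, and $\p_\sigma\varphi=\lambda c$. Suppose that $\lambda c>\gamma(0)$. Put
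$$\varrho(\sigma,x)=|x+e/K|-1/K+c\sigma+K\sigma^2,\qquad\phi(t)=y_0+\lambda(t+Kt^2).$$
The function $\phi(\varrho)$ agrees with $\varphi$ to first order at the origin. Its quadratic part is
$$\lambda K\bigl(\tfrac12|x-\lag x,e\rag e|^2+\sigma^2+(\lag x,e\rag+c\sigma)^2\bigr).$$
The form in brackets is positive definite. So we can fix $K$ for which $\phi(\varrho)>\varphi\ge w^*$ in a punctured neighbourhood of the origin.

Let $\phi_n$ solve
$$\phi_n'=\bigl(\lambda^2+4\lambda K(\phi_n-y_0)+2\nu^{-1}G_n(\phi_n)\bigr)^{1/2},\qquad\phi_n(0)=y_0.$$
Near $0$, the function $\phi$ solves the same problem with $G_n=0$. Hence $\phi_n\to\phi$ in $C^1$ on a fixed neighbourhood of $0$. Moreover, $\nu\phi_n''=2\nu\lambda K+g_n(\phi_n)$. Since $|\nabla\varrho|=1$, the terms containing $g_n$ cancel for $B_n=\phi_n(\varrho-\e)$:
$$\LL_nB_n=\phi_n'(\varrho-\e)\bigl(\p_\sigma\varrho-\tfrac\nu n\Delta\varrho\bigr)-\tfrac{2\nu\lambda K}n.$$
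Fix a small cylindrical neighbourhood of the origin, and then a small $\e>0$. For large $n$, $\LL_nB_n$ is close to $\lambda c$ in the cylinder, hence larger than $\gamma+\beta_n$. On the parabolic boundary, $\phi(\varrho-\e)>w^*$, so $B_n>w_n$ there for large $n$. By comparison, $w^*(0,0)\le\phi(-\e)<y_0$, which is false.

\medskip
{\it Step 3. Proof of (ii) when $\nabla\varphi=0$.} Shift the coordinates as before, and choose axes in which $D^2\varphi(0,0)$ is diagonal. We may replace $\varphi$ by a locally larger function
$$\varphi_1=\varphi(0,0)+\p_\sigma\varphi(0,0)\,\sigma+K\sigma^2+\sum_i\lambda_ix_i^2,\qquad\lambda_1<0,$$
for which the maximum is strict. As $\e\to0^+$, the function $w^*-\varphi_1+\e|x_1|$ has local maxima at points $(\sigma^\e,x^\e)\to(0,0)$. Suppose that $x^\e_1\ge0$; the other case is symmetric. Then $w^*-(\varphi_1-\e x_1)$ also has a local maximum at this point, and $\p_{x_1}(\varphi_1-\e x_1)=2\lambda_1x_1^\e-\e\neq0$ there. By Step~2, $\p_\sigma\varphi(0,0)+2K\sigma^\e\le\gamma(x^\e)$. Let $\e\to0$.
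\end{proof}

Inequality \eqref{C2} follows from \eqref{C1} by reflection. \emph{In the rest of this section, we assume that $h$ is bounded and that \eqref{C1} fails for all $L$ and $C$}, and we prove that $E=X$. The next lemma shows that a state can be cut by a descending obstacle.

\begin{lemma}\label{L:cut}
Let $V\in C^2(\T^d)$, $\psi,\gamma\in\HH$, and $W(\sigma,x)=V-\psi+\sigma\gamma$. Suppose that $V\le\psi$, with strict inequality where $\gamma\le0$. Suppose also that, at each point of $[0,1]\times\T^d$ where $\nabla W=0$, either $V=\psi$ or $\gamma D^2W$ has a positive eigenvalue. If $t\ge0$, $v\in X$, and $\|v-V\|<\e$, then there are $t'$ arbitrarily close to $t$ and $v'\in X$ such that
$$(t,v)\reach(t',v'),\qquad\|v'-\min(V,\psi-\gamma)\|<\e.$$
\end{lemma}

\begin{proof}
Put $\e_0=\|v-V\|$, $w_0=v-\psi-\e_0$, and $L=\|w_0\|+\|\gamma\|+1$. Then
\begin{equation}\label{init}
W(0,\cdot)-2\e_0\le w_0\le W(0,\cdot)\le0.
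\end{equation}
Choose $a$ and $c$ violating \eqref{C1} with this $L$ and with $C=n^3$. Let $A\ge1$ be the expression in brackets in \eqref{C1}, and set $\vartheta=1/(nA)$. Define $g_n(y)=\vartheta(f(a+y)-c)$ for $y\in[-L,0]$, and $G_n(y)=\int_0^yg_n$. Then $g_n(0)\ge n^2$, and $|G_n|\le1/n$ on $[-L,0]$. Using a cut-off, extend $g_n$ to a function in $C_c^\infty(\R)$ with $\|G_n\|\le2/n$.

Let $\tilde f\in C_c^\infty(\R)$ coincide with $f$ for $|y|\le L+\|\psi\|+\|\gamma\|+\e_0$. Write times in $[t,t+1/n]$ as $t+\sigma/n$. Let $u_n$ be the solution of \eqref{field} issued from $(t,v)$ with the bounded field
$$-(1-\vartheta)\tilde f(u)-g_n(u-\psi+\sigma\gamma-\e_0).$$
Since $h$ is bounded, $w_n=u_n-\psi+\sigma\gamma-\e_0$ solves \eqref{fast} with $\beta_n=O(1/n)$. For large $n$, zero is a supersolution, because $g_n(0)/n\ge n$. Thus $w_n\le0$. Also $w_n\ge-L$ for large $n$, by Lemma~\ref{L:limit}(i). The cut-offs are therefore inactive, and $u_n$ solves \eqref{field} with the admissible field
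$$\vartheta c-(1-\vartheta)f(u)-\vartheta f(u+a-\psi+\sigma\gamma-\e_0).$$
We claim that
\begin{equation}\label{two}
\min(W,0)-2\e_0\le w_*\le w^*\le\min(W,0).
\end{equation}
At $\sigma=1$, this gives $\limsup_n\|u_n(t+1/n)-\min(V,\psi-\gamma)\|\le\e_0<\e$. The result then follows from Lemma~\ref{L:relax}.

We know that $w^*\le0$. Suppose that $w^*-W-\de\sigma$ has a positive maximum for some $\de>0$. By \eqref{init} and Lemma~\ref{L:limit}(i), we have $\sigma>0$ and $\gamma<0$ at the maximum point. By hypothesis, either $\nabla W\ne0$ or $D^2W$ has a negative eigenvalue there. Lemma~\ref{L:limit}(ii) gives $\gamma+\de\le\gamma$, which is absurd. Hence $w^*\le W$.

For the lower bound, let $\de>0$. Take a smooth negative function $\chi$ on $\R$ with $0<\chi'\le1$ and $\chi(y)=y$ for $y\le-\de$. Then $\min(y,0)-\de\le\chi(y)\le\min(y,0)$. Suppose that $w_*+2\e_0-\chi(W)+\de\sigma$ has a negative minimum. By \eqref{init} and Lemma~\ref{L:limit}(i),
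$$w_*+2\e_0\ge V-\psi+\sigma\min(\gamma,0).$$
So $\sigma>0$, $\gamma>0$, and $V\ne\psi$ at the minimum point. Thus, at that point, either $\nabla\chi(W)\ne0$, or $D^2\chi(W)=\chi'(W)D^2W$ has a positive eigenvalue. Lemma~\ref{L:limit}(iii) gives $\chi'(W)\gamma-\de\ge\gamma$, which is absurd. Letting $\de\to0$, we obtain \eqref{two}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:C}]
We cut many small dents into the state and let the heat flow average them.

\medskip
{\it Step 1. The shape of the obstacle.} Let $\Theta(x)=\sum_{i=1}^d(1-\cos\lag x,k_i\rag)$. Its critical set $Z=\{x:\lag x,k_i\rag\in\pi\Z\text{ for all }i\}$ is finite, and $|\nabla\Theta(x)|\ge c_0\operatorname{dist}(x,Z)$ for some $c_0>0$. The Hessian $D^2\Theta$ is positive definite on $\Gamma=\{\Theta=0\}$ and has a negative eigenvalue on $Z\setminus\Gamma$.

Choose $A_1>0$ and then $A_2>0$ so large that $\gamma_0=1-A_1\theta+A_2\Theta\in\HH$ is negative on $\Gamma\setminus\{0\}$ and positive on $Z\setminus\Gamma$. Then $\gamma_0(0)=1$, $\nabla\gamma_0(0)=0$, and
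\begin{equation}\label{sign}
-\gamma_0D^2\Theta\ \text{ has a positive eigenvalue at each point of }Z\setminus\{0\}.
\end{equation}
Fix $r_1\in(0,1)$ such that distinct points of $Z$ are more than $4r_1$ apart.

\medskip
{\it Step 2. One dent.} Let $U\subset\T^d$ be an open ball of radius $r_1$, and let $\xi\in X$ satisfy $0\le\xi\le1$ and $\supp\xi\subset U$. Fix $t\ge0$, $v\in X$, $\e>0$, and a smooth $V_0$ with $\|v-V_0\|<\e$. Choose $A_3$ so that, for all $y\in U$,
$$P_y:=\ell_yV_0+A_3\theta(\cdot-y)-V_0\ge\theta(\cdot-y).$$
The functions $P_y$ are uniformly bounded in $C^2$, and $P_y$ and $\nabla P_y$ vanish at $y$. For a large parameter $b$ and a point $y$ with $\xi(y)>0$, put $\de_y=\xi(y)^{2/(d+2)}$ and
$$\psi_y=V_0+P_y+b\,\Theta(\cdot-y),\qquad\gamma_y=\de_y\gamma_0(\cdot-y),\qquad N_y=(V_0-\psi_y+\gamma_y)^+.$$
Then $\psi_y,\gamma_y\in\HH$ and $\min(V_0,\psi_y-\gamma_y)=V_0-N_y$.

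We have $N_y\le(1-(b-A_2)\Theta(\cdot-y))^+$, and $N_y=0$ where $\gamma_y<0$, in particular near $y+(\Gamma\setminus\{0\})$. So there is $K_0$, depending only on $\II$, such that the following holds for large $b$, uniformly in $y$. The function $N_y$ takes values in $[0,1]$, is supported in the ball of radius $K_0b^{-1/2}$ about $y$, and is $K_0b^{1/2}$-Lipschitz. Furthermore,
$$N_y(y+b^{-1/2}x)-\Bigl(\de_y-\tfrac12\sum_i\lag x,k_i\rag^2\Bigr)^+\to0\quad\text{as }b\to\infty,$$
uniformly in $y$ and in bounded $x$. Hence, with $c_1>0$ depending only on $\II$,
\begin{equation}\label{mass}
b^{d/2}\int_{\T^d}N_y\dd x=c_1\xi(y)+o(1)\quad\text{uniformly in }y.
\end{equation}

\medskip
{\it Step 3. Many dents.} Let $K=4K_0\max(1,1/c_0)$. Take a cubic grid of mesh $Kb^{-1/2}$ in $U$, and let $y_1,\dots,y_M$ be its points at which $\xi>0$. For large $b$, the functions $N_{y_j}$ have disjoint supports contained in $U$. Therefore
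$$V_j:=V_0-\sum_{i\le j}N_{y_i}=\min(V_{j-1},\psi_{y_j}-\gamma_{y_j}).$$
Fix $j$ and write $y=y_j$. Let $N$ be a sufficiently fine mollification of $V_0-V_{j-1}$. Then $N\ge0$, $|\nabla N|\le K_0b^{1/2}$, and $\supp N$ lies in $U$ at distance at least $\frac12Kb^{-1/2}$ from $y$. We check that, for large $b$ independent of $j$, Lemma~\ref{L:cut} applies to $V=V_0-N$, $\psi_y$, and $\gamma_y$.

We have $V<\psi_y$ except at $y$, where $V=\psi_y$ and $\gamma_y>0$. Next,
$$W=-N-P_y-b\,\Theta(\cdot-y)+\sigma\gamma_y.$$
For $x\in\supp N$, the nearest point of $y+Z$ is $y$, so $b|\nabla\Theta(x-y)|\ge2K_0b^{1/2}$. Hence $\nabla W\ne0$ there. Outside $\supp N$, we have $W/b=-\Theta(\cdot-y)+O(1/b)$ in $C^2$. So all critical points of $W(\sigma,\cdot)$ lie within $O(1/b)$ of $y+Z$. In the ball $|x-y|<\frac12Kb^{-1/2}$, the function $W(\sigma,\cdot)$ is strictly concave, and $y$ is its only critical point. Near the other points of $y+Z$, the matrix $\gamma_yD^2W$ has a positive eigenvalue by \eqref{sign}. This verifies the hypotheses.

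Suppose that $\|v_{j-1}-V_{j-1}\|<\e$. Take the mollification so fine that $\e'=\|V-V_{j-1}\|$ satisfies $\|v_{j-1}-V_{j-1}\|+2\e'<\e$. Lemma~\ref{L:cut}, with $\e-\e'$ in place of~$\e$, leads from $v_{j-1}$ to a state $v_j$ with $\|v_j-V_j\|<\e$, in arbitrarily short time. Starting from $v_0=v$, we find $(t,v)\reach(t',v_M)$ with $|t'-t|<\e$ and $\|v_M-V_M\|<\e$.

\medskip
{\it Step 4. Conclusion.} We have $0\le V_0-V_M\le1$. By \eqref{mass} and the convergence of Riemann sums, $V_0-V_M\to c_2\xi$ weakly in $L^2$ as $b\to\infty$, where $c_2>0$ depends only on $\II$. Let $b\to\infty$ and then $\e\to0$. Lemma~\ref{L:basic}(i), applied to a diagonal sequence, gives $(t,v)\reach(t,v-c_2\xi)$.

By a partition of unity, each non-negative element of $X$ is a finite sum of such functions $c_2\xi$, so it can be subtracted from any state. Since $E$ contains the constants, $E=X$. This contradicts the assumption of the proposition.
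\end{proof}

\section{Nonlinearities of class $\ZZ$}\label{S:5}

Here we prove Theorem~\ref{T:no}. The set $\II$ need not be a generator.

\begin{lemma}\label{L:weak}
Let $f\in\ZZ$. There is $C$ such that, for all $\zeta\in\HH$ and all $\varphi\in C^1(\T^d)$ orthogonal to $\HH$,
$$\Bigl|\int_{\T^d}f(\zeta)\varphi\dd x\Bigr|\le C\|\varphi\|_{C^1}.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:no}]
Write $u=v+\zeta$, where $v=\Pi u$ and $\zeta(t)\in\HH$. The projection $\Pi$ commutes with $S(t)$ and is bounded on $L^1$ and on $C^1$. Since $\|S(t)\varphi\|_{C^1}\le Ct^{-1/2}\|\varphi\|_{L^\infty}$ for $0<t\le T$, Lemma~\ref{L:weak} gives by duality
$$\|S(t)\Pi f(\zeta)\|_{L^1}\le Ct^{-1/2},\qquad\zeta\in\HH.$$
By \eqref{Z1}, $|f(v+\zeta)-f(\zeta)|\le C(1+|v|)$ pointwise. Apply $\Pi$ to \eqref{duh} with $\Phi=\eta-f(u)$. As $\Pi\eta=0$, we obtain
$$\|v(t)\|_{L^1}\le C+C\int_0^t\bigl((t-\tau)^{-1/2}+1+\|v(\tau)\|_{L^1}\bigr)\dd\tau,$$
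with $C$ independent of $\eta$. Gronwall's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:weak}]
The integral vanishes for constant $\zeta$. Otherwise, write $\zeta=a+b\xi$, where $b>0$ and $\xi\in\HH$ has zero mean and $\|\xi\|=1$. Set
$$G(y)=b^{-1}\bigl(F(a+by)-\tfrac\alpha2(a+by)^2\bigr).$$
Since $\varphi\perp\HH$, the integral equals $\int G'(\xi)\varphi\dd x$. By \eqref{Z2}, the second differences of $G$ with step $r$ are at most $Cr$ in absolute value, uniformly in $a$ and $b$. Let $\rho\in C_c^\infty(\R)$ be an even probability density, and put $G_j=G*\rho_{2^{-j}}$ for $j\ge0$. Integrating the second differences against $\rho_{2^{-j}}$ and against its second derivative, we get
$$\|G-G_j\|\le C2^{-j},\qquad\|G_j''\|\le C2^j.$$
Thus $H_j=G_{j+1}-G_j$ satisfies $\|H_j\|\le C2^{-j}$ and, by interpolation, $\|H_j'\|\le C$. Moreover, $G'=G_0'+\sum_jH_j'$ locally uniformly. The term $G_0'$ contributes at most $C\|\varphi\|$, because $\|G_0''\|\le C$ and $\varphi$ has zero mean.

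For $\e\in(0,1]$, integration by parts gives
$$
\int H_j'(\xi)\varphi\dd x=\int\frac{\e^2H_j'(\xi)\varphi}{\e^2+|\nabla\xi|^2}\dd x-\int H_j(\xi)\operatorname{div}\frac{\varphi\nabla\xi}{\e^2+|\nabla\xi|^2}\dd x.
$$
The last integral is bounded by $C2^{-j}\e^{-2}\|\varphi\|_{C^1}$. For the other one, we use the Tur\'an-type inequality for trigonometric polynomials \cite{FM}: there are $C$ and $\beta\in(0,1]$, depending only on $\II$, such that the set $\{|P|\le\de\|P\|\}$ has measure at most $C\de^\beta$ for all $P\in\HH\setminus\{0\}$ and $\de>0$. Some partial derivative of $\xi$ has norm at least $C^{-1}$. So the set $\{|\nabla\xi|^2\le\e\}$ has measure at most $C\e^{\beta/2}$. Outside this set, $\e^2/(\e^2+|\nabla\xi|^2)\le\e$. Hence
$$\Bigl|\int H_j'(\xi)\varphi\dd x\Bigr|\le C\bigl(\e^{\beta/2}+2^{-j}\e^{-2}\bigr)\|\varphi\|_{C^1}.$$
Take $\e=2^{-j/3}$ and sum over $j$.
\end{proof}

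\end{document}
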